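# Exact level spacing distribution for every β from the divergent moments of a Lorentzian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit series for the bulk level spacing distribution of random matrices at every real Dyson index β > 0. The same series gives all correlation functions of the Sine$_\beta$ process and the joint law of consecutive spacings. When it is summed by increasing powers of the distance, with cutoffs not too close to an exponent, it converges faster than exponentially at every distance. At rational β, terms of equal exponent are combined by a limit, which can produce logarithms. The coefficients come from the finite parts of the divergent moments of a Lorentzian matrix. We deduce the limiting joint law of the levels at the edge of the Lorentzian spectrum.

---

The distance $s$ between neighbouring levels is the most widely used statistic of a chaotic spectrum. Wigner's $2\times2$ surmise approximates its law, and Gaudin and Mehta found the exact answer for β = 1, 2, 4 [1]. The question makes sense for every β > 0. The circular β-ensemble, unfolded to unit density, converges in law to a stationary point process called Sine$_\beta$, which is also the bulk limit of the Gaussian β-ensemble [2,3]. This process is described by stochastic differential equations, from which its large gap asymptotics are known [4].

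Explicit formulas are much rarer. Forrester expressed the correlation functions, and with them the spacing law, through Jack polynomials when β is an even integer [5]. For rational β there are integral formulas for the pair correlation, due to Ha, and for higher correlations, due to Okounkov [6]. For general β, correlation functions have been written as expectations over a diffusion or a random entire function [7]. To our knowledge, no explicit formula for the spacing law is known unless β is 1 or an even integer.

Our starting point is the work of Abbout and Mei [8]. They computed the spacing law of a $2\times2$ Lorentzian matrix, stressed that its mean diverges, and compared it numerically with the spectrum edge of larger matrices. With $\theta=\beta/2$ and $\Delta$ the Vandermonde product, the $N$ Lorentzian levels have the weight

$$W(u)=|\Delta(u)|^\beta\prod_{i=1}^N(1+u_i^2)^{-b},\qquad b=1+\theta(N-1).\tag{1}$$

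Two changes of variables will be used [9]:

- The substitution $u=\tan(\phi/2)$ turns (1) into the circular β-ensemble.
- The inversion $u\mapsto1/u$ preserves (1). More generally, inverting only the levels $u_i=1/y_i$ with $i>n$ gives

$$\begin{gathered}W(u)\prod_{i>n}du_i=|\Delta(u_1,\dots,u_n)|^\beta\,G(u,y)\,|\Delta(y)|^\beta\prod_{i>n}\frac{dy_i}{(1+y_i^2)^{b}},\\ G(u,y)=\prod_{a\le n}\Big[(1+u_a^2)^{-b}\prod_{i>n}|1-u_ay_i|^\beta\Big].\end{gathered}\tag{2}$$

A cluster of $n$ levels near the origin thus feels the other levels through $G$. For even β, this is a polynomial in $y$. Otherwise its Taylor series involves arbitrarily high moments of $y$, and these diverge because of the heavy Lorentzian tails. We show that one obtains an exact result by replacing the moments with their finite parts and summing over all cluster sizes with suitable trigonometric weights.

For $k\ge2$, $x_1<\dots<x_k$ and $|z|\le1$, let $\mathcal P_k(z;x)$ be the density for finding levels of Sine$_\beta$ at $x_1,\dots,x_k$, with a weight $z$ for every other level in $(x_1,x_k)$. At $z=1$ it is the $k$-point correlation function. At $z=0$ it is the density of $k$ consecutive levels, which for $k=2$ is the spacing distribution. The general result is the Theorem at the end of Section II, and Eq. (16) is its form for the spacing.

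Series of similar shape are known for Selberg integrals at finite $N$, and for the sine kernel at β = 2 [10]. We borrow the sector decomposition from Hepp [11] and the contour relations from Dotsenko and Fateev [12].

## I. Level spacing distribution

In this section β is irrational. Fix $k\ge2$, $|z|\le1$ and $-\frac12=\xi_1<\dots<\xi_k=\frac12$. Put

$$\gamma_j=\Gamma(1+j\theta),\qquad e_n=n-k+\theta n(n-1),\qquad Z_M=\int_{\mathbb R^M}|\Delta(y)|^\beta\prod_i\frac{dy_i}{(1+y_i^2)^{b}},$$

where $b$ keeps its value in (1). Note that $e_n-e_{n'}$ is irrational for distinct $n,n'\ge k$. With $r=\pi s/N<1$, the finite size version of $\mathcal P_k(z;s\xi)$ is

$$\mathcal P^N(s)=\frac{(\pi/N)^kN!}{(N-k)!\,Z_N}\int_{\mathbb R^{N-k}}z^{\,l}\,W(r\xi_1,\dots,r\xi_k,u_{k+1},\dots,u_N)\,du,\tag{3}$$

where $l$ is the number of integration variables in $(-r/2,r/2)$.

### A. Separation of scales

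We cut the domain of (3) into finitely many pieces. The $l$ variables with $|u|<r/2$ are written $u=r\xi$, and those with $|u|>1/2$ are written $u=1/y$. These $\xi$ and $y$ range over bounded sets. For the remaining $m$ variables we fix the signs and the order of the moduli,

$$r/2=\rho_0<\rho_1<\dots<\rho_m<\rho_{m+1}=1/2 .$$

Set $t_i=\rho_i/\rho_{i+1}$, so that $t_0\cdots t_m=r$.

Apart from monomials, the factors of the integrand that depend on $t$ have the form $(1-c\tau)^\beta$ with $|c|\le1$, or $(1+c\tau^2)^{-b}$ with $|c|\le1/4$. Here $\tau$ is a product of some of the $t_i$. Since β > 0, their Taylor coefficients are absolutely summable, uniformly in $c$.

The variable $t_i$ dilates the $k+l+i$ innermost levels. After integration over the bounded variables, the density with respect to $\prod_{i=1}^m d\rho_i/\rho_i$ is therefore

$$\sum_{\nu\in\mathbb N^{m+1}}\Phi_\nu\prod_{i=0}^m t_i^{\lambda_i},\qquad \lambda_i=e_{k+l+i}+\nu_i,\qquad\sum_\nu|\Phi_\nu|<\infty .$$

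By the Hermite–Genocchi formula, one monomial integrates to

$$\sum_{q=0}^m r^{\lambda_q}\prod_{i\ne q}\frac1{\lambda_i-\lambda_q}.\tag{4}$$

This is $(-1)^m$ times the divided difference of $\lambda\mapsto r^\lambda$ at the distinct nodes $\lambda_i$. A divided difference of $f$ of order $m$ is bounded by $\sup|f^{(m)}|$. Replacing $r^\lambda$ by $f(\lambda)$ and summing, we get a linear functional $\mu$ with

$$\mathcal P^N(s)=\mu(r^\lambda),\qquad|\mu(f)|\le C_N\max_{i\le N}\sup_{\lambda\ge0}|f^{(i)}(\lambda)|.\tag{5}$$

On compactly supported functions, $\mu$ is a sum of point masses at the exponents $e_n+j$, where $k\le n\le N$ and $j\in\mathbb N$.

To find the mass at $e_n+j$, we keep in (4) the index $q=n-k-l$ and the terms with $\nu_q=j$. Write the $n$ innermost levels as $r\xi_a$ and the others as $1/y_i$, and use (2). The $\xi_a$ involve only $t_0,\dots,t_{q-1}$, and the $y_i$ only $t_{q+1},\dots,t_m$. Selecting $\nu_q=j$ thus selects the term of order $r^j$ in $G(r\xi,y)$. Its coefficient is a finite sum of products of a symmetric polynomial in $\xi$ and one in $y$.

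Dividing by $r^{e_n+j}$ changes each $\lambda_i$ into $\lambda_i-\lambda_q$. Hence the product in (4) is exactly what one gets by integrating over $\xi$ and $y$ independently, term by term, with the rule

$$\int_0^1t^{\lambda-1}dt=1/\lambda .$$

We denote this termwise integral by $\operatorname{Pf}\!\int$ and call it the finite part. The contribution of $e_n+j$ to $\mathcal P^N(s)$ is then

$$A_n^N\,I_n[F^N_{n,j}]\,s^{e_n+j},\qquad A^N_n=\Big(\frac\pi N\Big)^{n+\theta n(n-1)}\frac{N!\,Z_{N-n}}{(N-n)!\,Z_N}.\tag{6}$$

Here

$$I_n[H]=\frac1{(n-k)!}\operatorname{Pf}\!\int_{\mathbb R^{n-k}}z^{\,l}\,|\Delta(\xi_1,\dots,\xi_n)|^\beta H(\xi)\,d\xi_{k+1}\cdots d\xi_n,$$

with $l$ counting the integration variables in $(-\frac12,\frac12)$. The polynomial $F^N_{n,j}$ is the part of degree $j$ of the formal series

$$F^N_n(x)=\frac1{Z_{N-n}}\operatorname{Pf}\!\int_{\mathbb R^{N-n}}G(\pi x/N,y)\,|\Delta(y)|^\beta\prod_i\frac{dy_i}{(1+y_i^2)^{b}},$$

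in which $G$ is expanded in $x$ before integrating.

Both finite parts can be computed by analytic continuation. Insert $\prod_{a>k}(\xi_a\pm\mathrm i/4)^{-L}$ in the first, or $\prod_i(1+y_i^2)^{-L}$ in the second. Each exponent increases by a positive multiple of $L$, while the coefficients stay absolutely summable and analytic in $L$. The termwise integral is therefore meromorphic in $L$, and equals the ordinary integral for large $\operatorname{Re}L$. It is regular at $L=0$, where all exponents are irrational.

### B. The distant levels

Selberg's integral in its Cauchy form [13] reads

$$Z_M=(2\pi)^M2^{\theta M(M-1)-M(2b-1)}\prod_{j=0}^{M-1}\frac{\Gamma(2b-1-(M+j-1)\theta)\,\gamma_{j+1}}{\Gamma(b-j\theta)^2\,\gamma_1}.$$

The products in (6) telescope, and we find

$$A^N_n=\frac{N!}{(N-n)!\,N^n}\Big(\frac{2\pi}N\Big)^{\theta n(n-1)}\gamma_1^n\prod_{j=0}^{n-1}\frac{\gamma_j\,\gamma_{N+j}}{\gamma_{n+j}\,\gamma_{N-j}}.$$

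As $N\to\infty$ this tends to

$$A_n=(\pi\beta)^{\theta n(n-1)}\,\gamma_1^n\prod_{j=0}^{n-1}\frac{\gamma_j}{\gamma_{n+j}}.\tag{7}$$

Moreover $\gamma_{N+j}/\gamma_{N-j}\le(1+2\theta N)^{2\theta j}$ and $\gamma_{n+j}/\gamma_j\ge\gamma_n\ge(\theta n/e)^{\theta n}$, so that

$$A_n^N\le(C/n)^{\theta n^2}.\tag{8}$$

From now on, $C$ denotes constants that depend only on $k$ and, locally uniformly, on β.

Let $P_\kappa$ be the monic Jack symmetric function of parameter $1/\theta$, indexed by a partition $\kappa$. Let $\widetilde P_\kappa(x)$ be its value when each power sum $p_m$ is replaced by $-2\sum_ax_a^m$. With $\kappa'$ the conjugate partition, put

$$[a]_\kappa=\prod_{(i,j)\in\kappa}\big(a+j-1-\theta(i-1)\big),\qquad h_\kappa=\prod_{(i,j)\in\kappa}\big(\kappa_i-j+1+\theta(\kappa_j'-i)\big).$$

The Cauchy identity and the evaluation of $P_\kappa(1^M)$ [14] give, in $M$ variables $w_i$,

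$$\prod_{a,i}(1-v_aw_i)^{\beta}=\sum_{\kappa'_1\le M}\frac{[M\theta]_\kappa}{h_\kappa}\,\widetilde P_\kappa(v)\,\frac{P_\kappa(w)}{P_\kappa(1^M)}.$$

Kadell's integral [15] states that, for the weight $\omega=|\Delta(w)|^\beta\prod_i(w_i(1-w_i))^{a-1}$ on $[0,1]^M$,

$$\Big\langle\frac{P_\kappa(w)}{P_\kappa(1^M)}\Big\rangle=\frac{[a+(M-1)\theta]_\kappa}{[2a+2(M-1)\theta]_\kappa}.\tag{9}$$

The same formula holds on the lines $w_i=(1+\mathrm iy_i)/2$ when $a$ is sufficiently negative. Indeed, on both domains integration by parts gives $\langle\mathcal Df\rangle=0$, where $\mathcal D=\sum_i\omega^{-1}\partial_i\,w_i(1-w_i)\,\omega\,\partial_i$. This operator preserves symmetric polynomials and does not raise the degree. Its leading part in degree $d>0$ is $-2ad$ plus an operator independent of $a$, so it is invertible for all but finitely many $a$. The averages on the two domains are thus determined recursively, as the same rational functions of $a$.

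We take $M=N-n$ and $a=1-b-L$, and continue to $L=0$, where $a+(M-1)\theta=-n\theta$. We also have $1-uy=(1-\mathrm iu)(1-vw)$ with $v=-2\mathrm iu/(1-\mathrm iu)$. Therefore, with $u_a=\pi x_a/N$,

$$F_n^N(x)=\prod_{a=1}^n\frac{(1-\mathrm iu_a)^{\beta(N-n)}}{(1+u_a^2)^{b}}\sum_\kappa\frac{[(N-n)\theta]_\kappa\,[-n\theta]_\kappa}{[-2n\theta]_\kappa\,h_\kappa}\,\widetilde P_\kappa(v).$$

As $N\to\infty$, this converges coefficient by coefficient to

$$F_n(x)=e^{-\mathrm i\pi\beta\sum_ax_a}\sum_\kappa\frac{[-n\theta]_\kappa}{[-2n\theta]_\kappa}\,\frac{(-\mathrm i\pi\beta)^{|\kappa|}}{h_\kappa}\,\widetilde P_\kappa(x).\tag{10}$$

We call $F_{n,j}$ its part of degree $j$. By the symmetry $y\mapsto-y$, the odd parts vanish, already at finite $N$. The first terms are

$$F_n(x)=1-\frac{\pi^2\beta^2\sum_{a<a'}(x_a-x_{a'})^2}{2(2n+1)(n\beta-1)}+\cdots .$$

### C. The levels of the cluster

We now reduce $I_n$ to ordinary integrals over $[-\frac12,\frac12]$. A *chamber* $\sigma$ specifies how many integration variables lie in each of the $k+1$ intervals cut out by $\xi_1,\dots,\xi_k$, the variables being ordered. For a symmetric polynomial $H$, let $J_\sigma$ be the finite part of $\int_\sigma|\Delta|^\beta H$. Then

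$$I_n[H]=\sum_\sigma z^{\,l(\sigma)}J_\sigma .$$

Take a chamber $\sigma$ of $n-1$ points, and let $\sigma_j$ be obtained by inserting one more variable with $j$ points on its right. For large $\operatorname{Re}L$, Cauchy's theorem in the upper or lower half-plane gives

$$\int_{\mathbb R}\prod_{a<n}(\xi_n-\xi_a\pm\mathrm i0)^\beta\,H(\xi)\,(\xi_n\pm\mathrm i/4)^{-L}d\xi_n=0 .$$

We integrate over $\sigma$ against the remaining factors and continue to $L=0$. This yields

$$\sum_{j=0}^{n-1}e^{\pm\mathrm i\pi\beta j}J_{\sigma_j}=0 .\tag{11}$$

Write $\{j\}=\sin(\pi\theta j)$. Suppose $\sigma$ has $a$ variables to the left of $-\frac12$ and $c$ to the right of $\frac12$. The chambers $\sigma_j$ with $j\le c$ coincide, and so do those with $j\ge n-1-a$. The two equations (11) can be solved for these two integrals, because their determinant is a nonzero multiple of $\{a+1\}\{c+1\}\{2n-2-a-c\}$.

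All other terms in (11) have one variable fewer outside $[-\frac12,\frac12]$. By induction, $I_n[H]$ is a finite combination of ordinary integrals over bounded chambers, with coefficients polynomial in $z$ and rational in $e^{\mathrm i\pi\beta}$.

For $k=2$ the recursion has a closed solution. Let $J_{a,l,c}$ have $a$ variables on the left, $l$ inside and $c$ on the right. Put $\{j\}!=\{1\}\cdots\{j\}$ and $K_{a,l,c}=\{a\}!\{l\}!\{c\}!\,J_{a,l,c}$. For $a+l+c=n-3$, summing the geometric progressions in (11) gives

$$e^{\pm\mathrm i\pi\theta(n-1-c)}K_{a+1,l,c}+K_{a,l+1,c}+e^{\mp\mathrm i\pi\theta(n-1-a)}K_{a,l,c+1}=0 .$$

Hence

$$K_{a+1,l,c}=-\frac{\{n-1-a\}}{\{n+1+l\}}K_{a,l+1,c},\qquad K_{a,l,c+1}=-\frac{\{n-1-c\}}{\{n+1+l\}}K_{a,l+1,c}.$$

Iterating, we obtain $I_n[H]=T_n(z)\,J_{0,n-2,0}$, where

$$T_n(z)=\binom{2n-2}{n}_{\!\theta}^{-1}\sum_{a+l+c=n-2}(-1)^{a+c}z^l\binom{n-1}{a}_{\!\theta}\binom{n-1}{c}_{\!\theta}\binom{n+l}{l}_{\!\theta}\tag{12}$$

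and $\binom mj_\theta=\{m\}!/(\{j\}!\{m-j\}!)$. In particular $T_2=1$ and $T_3=z-1/\cos\pi\beta$.

## II. The distribution at arbitrary β and arbitrary distance

The coefficients just found contain small denominators, and can have poles at rational β. We therefore estimate the remainder of the series directly, using complex values of $s$.

### A. A bound uniform in N

By (5), $\mathcal P^N$ continues analytically to the logarithmic covering of $0<|s|<N/\pi$. Fix $R>0$ with $r=\pi R/N\le\frac12$. Let $\eta$ equal 1 on $[0,\frac12]$, vanish on $[1,\infty)$, and be linear in between. Set

$$\Psi_\zeta(u)=u\,e^{\zeta\eta(|u|/r)},\qquad|\operatorname{Re}\zeta|<\tfrac12 .$$

This map is odd and its modulus increases strictly with $|u|$, so it is injective on $\mathbb R$.

For real $\zeta$, the substitution $\Psi_\zeta$ expresses $\mathcal P^N(Re^\zeta)$ as an integral over ordered domains that do not depend on $\zeta$. By injectivity, the integrand continues analytically to the whole strip. The same integral therefore represents $\mathcal P^N(Re^{\mathrm i\varphi})$ for every real $\varphi$.

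Take $\zeta=\mathrm i\varphi$ and suppose that $n$ levels lie in $[-r,r]$. Their images $v_a$ lie in the disc $|v|\le r$, and each Jacobian has modulus at most $1+2|\varphi|$. By Hölder's inequality, the integral over the other levels is at most $\sup_{|v|\le r}g(v)$, where

$$g(v)=\int_{\mathbb R^{N-n}}|\Delta(u)|^\beta\prod_i\frac{|u_i-v|^{n\beta}}{(1+u_i^2)^b}\,du .$$

The function $g(v)|v+\mathrm i|^{-n\beta(N-n)}$ is bounded and subharmonic in the upper half-plane. On the real axis it is constant, by the rotation invariance of the circular ensemble of $N-n$ levels. Its value at $v=0$ is $Z_{N-n}$, by (2). The maximum principle and complex conjugation give

$$g(v)\le Z_{N-n}(1+r)^{n\beta N}\qquad(|v|\le r).$$

Since $|1+v_a^2|^{-b}\le e^{CR}$ and $|v_a-v_{a'}|\le2r$, we arrive at

$$|\mathcal P^N(Re^{\mathrm i\varphi})|\le\sum_{n=k}^NA_n^N\,(2R)^{e_n}\,e^{CnR}\,(1+2|\varphi|)^{n}.\tag{13}$$

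For $R\ge1$, (8) bounds $A_n^N(2R)^{e_n}e^{CnR}$ by $(CR/n)^{\theta n^2}e^{CnR}$. The function $\theta y^2\log(C/y)+Cy+y^2$ of $y=n/R$ is bounded above. Thus

$$|\mathcal P^N(Re^{\mathrm i\varphi})|\le e^{CR^2}\sum_{n\ge k}e^{-n^2}(1+2|\varphi|)^n .\tag{14}$$

### B. The remainder

From now on, the *exponents* are the numbers $e_n+j$ with $n\ge k$ and $j\ge0$ even. Let $X\ge2$ and $\delta=e^{-\sqrt X}$, and suppose that no exponent lies within $\delta/2$ of $X$. Call $S^N_X(s)$ the sum of the terms (6) with exponent below $X$. Take $R=\sqrt X$, $N$ large and $0<s\le R/e$, and put $\Lambda=\log(R/s)\ge1$.

Fix a smooth function $\chi$ that vanishes on $(-\infty,-\frac12]$, equals 1 on $[\frac12,\infty)$, and satisfies $|\chi^{(i)}|\le C^{i+1}i!^2$. Consider the Schwartz function

$$f(\lambda)=\chi\Big(\frac{\lambda-X}{\delta}\Big)e^{-\Lambda\lambda}=\int\hat f(\varphi)e^{\mathrm i\lambda\varphi}d\varphi .$$

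We apply $\mu$ to $f(\lambda)(\pi R/N)^\lambda$. The bound in (5) lets us exchange $\mu$ with the integral, and we obtain

$$\mathcal P^N(s)-S_X^N(s)=\int\hat f(\varphi)\,\mathcal P^N(Re^{\mathrm i\varphi})\,d\varphi .$$

With $B=\delta^{-1}+\Lambda$, Leibniz's rule gives

$$\int|\hat f|\,(1+2|\varphi|)^nd\varphi\le C^n\max_{i\le n+2}\|f^{(i)}\|_1\le(Cn^2B)^{n+2}e^{-\Lambda(X-1/2)}.$$

Furthermore

$$\sum_ne^{-n^2}(Cn^2B)^{n+2}\le e^{C\log^2B}\le C^Xe^{\Lambda/2}.$$

Together with (14), this proves

$$|\mathcal P^N(s)-S^N_X(s)|\le(Cs/\sqrt X)^{X-1}.\tag{15}$$

### C. Rational β and the limit of large N

Let β be rational, with $X$ at distance at least $\delta$ from the exponents. Keep the finite set of indices $(n,j)$ fixed, and let $\beta'$ vary in a small closed complex disc around β.

By Sections I.B and I.C, $S^N_X$ is meromorphic in $\beta'$. Its poles can only come from $[-2n\theta]_\kappa$ and from the sines, none of which depends on $N$. We may therefore choose the disc, independently of $N$, so that only its centre can be a pole.

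Inequality (15) holds as irrational $\beta'$ tend to β, and $\mathcal P^N(s)$ is continuous in $\beta'$. Hence the singularity is removable and (15) holds at β. The limits (7) and (10) are uniform on the boundary of the disc. By Cauchy's formula, $S_X^N$ also converges at the centre, and its limit is analytic there.

For any β, the interval $[X,X+1]$ contains $O(\sqrt X)$ exponents, so there are arbitrarily large admissible cutoffs $X$. By (15), $\mathcal P^N$ then converges to a continuous limit, uniformly in $\xi$ and locally uniformly in $s>0$.

It remains to identify this limit. For the unfolded circular ensemble, the weighted density at points $x_a$ with $x_1=-x_k$ is (3) evaluated at the points $(N/\pi)\tan(\pi x_a/N)$, multiplied by $\prod_a\cos^{-2}(\pi x_a/N)$. It has the same limit. By rotation invariance, it depends only on the differences of the $x_a$.

Inequality (13) at $\varphi=0$ and $z=1$ extends to rational β by continuity. It bounds all correlation functions locally, uniformly in $N$. The number of levels in a bounded interval therefore has bounded moments of all orders. The expectations defining these densities thus converge to those of Sine$_\beta$ [2,3]. We have proved the following.

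**Theorem.** *Let $\beta>0$, $k\ge2$, $|z|\le1$ and $-\frac12=\xi_1<\dots<\xi_k=\frac12$. Put $e_n=n-k+\beta n(n-1)/2$. There is a constant $C=C(\beta,k)$ such that*

$$\Bigg|\,\mathcal P_k(z;s\xi)-\sum_{\substack{n\ge k,\ j\ge0\text{ even}\\ e_n+j<X}}A_n\,I_n[F_{n,j}]\,s^{e_n+j}\Bigg|\le\Big(\frac{Cs}{\sqrt X}\Big)^{X-1}$$

*whenever $X\ge2$ is at distance at least $e^{-\sqrt X}$ from all exponents and $0<s\le\sqrt X/e$. Here $A_n$ and $F_{n,j}$ are given by (7) and (10), and $I_n$ is reduced to ordinary integrals by (11). For rational β, the finite sum means its limit along irrational $\beta'\to\beta$, and this limit exists.*

For $k=2$ we write $\mathcal P(z;s)$. The coefficient of $z^l$ is the density of the distance between two levels with exactly $l$ levels between them. Summed as in the Theorem,

$$\boxed{\ \mathcal P(z;s)=\sum_{n\ge2}T_n(z)\,A_nV_n\;s^{\,n-2+\beta n(n-1)/2}\sum_{j\ \mathrm{even}}\langle F_{n,j}\rangle\,s^j\ }\tag{16}$$

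The spacing distribution is $\mathcal P(0;s)$ and the pair correlation is $\mathcal P(1;s)$. The factor $T_n$ is (12). The average is taken with the weight $|\Delta(\xi)|^\beta$ over $-\frac12<\xi_3<\dots<\xi_n<\frac12$, whose total mass is Selberg's integral

$$V_n=\frac1{(n-2)!}\prod_{j=0}^{n-3}\frac{\gamma_{j+2}^2\,\gamma_{j+1}}{\gamma_1\,\Gamma(2+(n+j+1)\theta)}.$$

By (9), each $\langle F_{n,j}\rangle$ is $\pi^j$ times a rational function of β.

If β is irrational and not a Liouville number, distinct exponents below $X$ are separated by a negative power of $X$. Each term of large exponent is then the difference of two remainders, so the series converges absolutely.

If β is rational, the functions $s^\lambda\log^ms$ are linearly independent, so the poles cancel within each group of terms of equal exponent. The series of these groups converges absolutely for the same reason as before.

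When $2\beta$ is not an odd integer, the behaviour at small spacing is

$$\mathcal P(z;s)=A_2s^\beta\Big(1-\frac{\pi^2\beta^2s^2}{10(2\beta-1)}+\cdots\Big)+\Big(z-\frac1{\cos\pi\beta}\Big)A_3V_3\,s^{3\beta+1}+o(s^{3\beta+1}),\tag{17}$$

where the dots stand for the even powers below $2\beta+1$. At $z=1$, the term $s^{3\beta+1}$ vanishes only for even β. Continuing the even-β pair correlation in β, coefficient by coefficient, therefore misses a term.

At $\beta=\frac12$ the two poles visible in (17) cancel and leave a logarithm:

$$\mathcal P(z;s)=A_2\,s^{1/2}\Big(1+\frac{\pi^2}{40}s^2\log s+O(s^2)\Big).$$

## III. Orthogonal case β = 1

Here $T_3=z+1$, $A_2=\pi^2/6$ and $A_3V_3=\pi^4/270$, so that

$$\mathcal P(z;s)=\frac{\pi^2}6s-\frac{\pi^4}{60}s^3+(1+z)\frac{\pi^4}{270}s^4+\cdots .$$

At $z=0$ and $z=1$ these are the known expansions of the spacing law and of the pair correlation [1].

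The first coincidence of exponents occurs at $s^8$, which tests the limit in β. The clusters $n=3$ and $n=4$ contribute to the coefficient of $zs^8$ the two terms

$$\frac{\pi^8}{270}\cdot\frac3{1960}+\frac23\cdot\frac{\pi^8}{6300}\cdot\frac1{280}=\frac{\pi^8}{270}\cdot\frac2{1225}.$$

This is the value required by the Dyson–Mehta relation between the second neighbour spacing at β = 1 and the nearest neighbour spacing at β = 4 [1].

## IV. Unitary and symplectic cases β = 2, 4

When β tends to an even integer, Vandermonde's convolution reduces (12) to $T_n(z)=(z-1)^{n-2}$. These are the inclusion–exclusion weights on which the classical formulas rest [1,5]. Equation (17) gives

$$\mathcal P(0;s)=\frac{\pi^2}3s^2-\frac{2\pi^4}{45}s^4+\cdots\quad(\beta=2),\qquad\mathcal P(0;s)=\frac{16\pi^4}{135}s^4-\frac{128\pi^6}{4725}s^6+\cdots\quad(\beta=4).$$

For β = 2, the first odd power is $-\pi^6s^7/4050$, again in agreement with [1].

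## V. N × N Lorentzian Hamiltonian

We return to the spectrum edge studied in [8]. Let $E_1>\dots>E_m$ be the $m\ge2$ largest levels of (1). By the inversion property, the numbers $x_i=N/(\pi E_i)$ converge in law to the first $m$ positive levels of Sine$_\beta$. Their limiting joint density is

$$\int_{-\infty}^0\mathcal P_{m+1}(0;x_0,x_1,\dots,x_m)\,dx_0,$$

and the Theorem gives the integrand for every β.

The averaged edge spacing $(E_1-E_m)/(m-1)$, multiplied by $\pi(m-1)/N$, converges in law to $D=1/x_1-1/x_m$. Since the density of levels is 1, we have $\operatorname{Prob}(D>t)\le1/t$.

Conversely, $D>t$ if one level lies in $(0,1/(t+\sqrt t))$ and no other level lies in $(0,t^{-1/2})$. As the pair correlation is locally bounded, this event has probability at least $(1-Ct^{-1/2})/(t+\sqrt t)$. Hence

$$\operatorname{Prob}(D>t)\sim1/t\qquad(t\to\infty)$$

for every β and every fixed $m\ge2$. This is the integrated form of the $1/s^2$ decay that Abbout and Mei found for two levels and observed approximately at the edge.

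## Conclusion

We obtained the spacing distributions and all correlation functions of Sine$_\beta$ as explicit series, valid for every β > 0 in the sense of the Theorem. Away from even β, the usual inclusion–exclusion weights are replaced by trigonometric factors. Their poles cancel those produced by the divergent moments of the Lorentzian ensemble.
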